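# On the share of class information retained by linear discriminant analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

For $K$ gaussian classes with a common covariance matrix, linear discriminant analysis (LDA) maximizes mutual information when it extracts $K-1$ features. We ask what it guarantees with $m<K-1$ features. For equiprobable classes, we prove that LDA always retains at least the fraction $m/(K-1)$ of the mutual information with the class, and that this constant is sharp. For arbitrary priors, the worst-case fraction is the share of the class entropy obtained by isolating the $m$ rarest classes, up to a universally bounded factor that tends to one as $K-m\to\infty$. Classification accuracy behaves differently. For equiprobable classes and $m/K\to\varepsilon\in(0,1)$, the worst ratio between the accuracies of the LDA subspace and the Bayes optimal subspace is $K^{-1/(1+2\sqrt\varepsilon)+o(1)}$.

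*Keywords:* Linear discriminant analysis; Mutual information; Negentropy; Bayes error; Regular simplex

## 1. Introduction

Linear feature extraction replaces an observation $X$ by $m$ linear combinations of its coordinates, chosen to be informative about the class $\Omega$. Petridis and Perantonis [1] compare three criteria for this choice: LDA, heteroscedastic discriminant analysis (HDA) and maximization of mutual information (MMI). Under the homoscedastic gaussian (HOG) model, they show that all three agree and are Bayes optimal for $m\ge K-1$. For smaller $m$, HDA still agrees with LDA, but MMI differs by a negentropy term. This term has no closed form, and it remains unevaluated in their suboptimality bounds [1, Section 7.2].

It is well known that a few remote classes can mislead LDA when $m<K-1$. This has motivated reweighted criteria [2,3], direct minimization of the Bayes error [4] and gradient methods for MMI [5]. The closest general guarantee is the gaussian bound on the information lost by principal components, due to Plumbley and extended by Geiger and Kubin [6]. That bound is additive, and becomes vacuous when the discarded eigenvalues are large. The bounds of Kolchinsky and Tracey [7] evaluate a given mixture from all its pairwise distances. To our knowledge, the worst-case fraction of information retained by LDA has not been studied.

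This paper determines, for the HOG model,

- the fraction of the mutual information that LDA retains wherever the class means lie,
- the least information compatible with given priors and LDA eigenvalues,
- the factor by which the accuracy of LDA can fall below that of the Bayes optimal subspace.

The first answer is exact for equal priors. For general priors, the first two are sharp up to universal constants and asymptotically exact. The third is sharp in the exponent for equal priors. All three rest on a comparison with a single problem, in which the means form a simplex and the LDA criterion is constant.

Section 2 fixes notation. Section 3 introduces the comparison and treats equal priors, Section 4 treats arbitrary priors, and Section 5 treats accuracy. The extremal examples appear in Section 6, and Section 7 discusses consequences. The lemmas are proved in Appendix A.

## 2. Foundations

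### 2.1. The HOG model and the LDA criterion

Let $\Omega\in\{1,\dots,K\}$ have priors $0<p_1\le\dots\le p_K$. Given $\Omega=k$, let $X\sim\mathcal N(\mu_k,\bar\Sigma)$, where $\bar\Sigma$ is nonsingular and the means are not all equal. Let $\Sigma$ be the overall covariance matrix. Throughout, $1\le m\le K-2$ and logarithms are natural. By appending pure noise coordinates, we may assume that $X$ has dimension at least $K-1$.

An LDA optimal matrix $A$ has $m$ columns and maximizes $|A^\top\Sigma A|/|A^\top\bar\Sigma A|$. Its column space is spanned by $m$ leading eigenvectors of $\bar\Sigma^{-1}\Sigma$. We denote the eigenvalues by $1+\lambda_i$ and write $Y=A^\top X$. Our lower bounds hold however ties are broken.

Let $\mathcal F$ be the $(K-1)$-dimensional space of functions $f$ with $E f(\Omega)=0$, with inner product $E[f(\Omega)g(\Omega)]$. After centering, sphering $\bar\Sigma$, rotating and dropping pure noise coordinates, the problem becomes

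$$X_i=\sqrt{\lambda_i}\,f_i(\Omega)+Z_i\quad(1\le i\le K-1),\qquad Y=(X_1,\dots,X_m).\tag{1}$$

Here $\lambda_1\ge\dots\ge\lambda_{K-1}\ge0$, the $f_i$ form an orthonormal basis of $\mathcal F$, and the $Z_i$ are independent standard gaussian noises. Conversely, any such eigenvalues and basis define a HOG problem. We call $\lambda_i$ the *strength* of the $i$th coordinate.

### 2.2. Properties of gaussian observations

One observation *dominates* another if the second can be simulated from the first without knowing $\Omega$. Two observations are *equivalent* if each dominates the other. A dominating observation has at least as much information and accuracy, and no larger mean square estimation error. We use three standard facts.

**(F1)** A coordinate of strength $s+t$ is equivalent to two coordinates of strengths $s$ and $t$, with the same function and independent noises. Indeed, a rotation turns the pair into the original coordinate and pure noise. In particular, raising strengths gives a dominating observation.

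**(F2)** If $V_i=\sqrt{s_i}f_i(\Omega)+Z_i$, then the I-MMSE relation [8,9] states that

$$\frac{\partial}{\partial s_i}I(\Omega;V)=\frac12E\operatorname{Var}(f_i(\Omega)\mid V).$$

In particular, $I(\Omega;V_i)\le s_i/2$.

**(F3)** If $U,V,W$ are independent given $\Omega$, then $I(\Omega;V\mid U,W)\le I(\Omega;V\mid U)$. This holds because conditioning reduces the entropy of $V$.

## 3. The simplex model and the share of LDA for equal priors

**Definition 1 (Simplex model).** The simplex observation $S^t$ is observation (1) with all strengths equal to $t$. We put

$$\sigma(t)=I(\Omega;S^t),\qquad Q_t(f)=E\operatorname{Var}(f(\Omega)\mid S^t).$$

Append to $S^t$ an uninformative coordinate with the function $f_0=1$, and rotate to the basis of normalized class indicators. This shows that $S^t$ is equivalent to

$$\tilde S_k=\sqrt{t/p_k}\;\mathbf 1\{\Omega=k\}+Z_k,\qquad 1\le k\le K.\tag{2}$$

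Hence $\sigma$ and the quadratic form $Q_t$ depend only on the priors, and not on the basis. The same embedding of labels is used in community detection, where it is called the whitened representation [10].

The following lemma shows that this model controls every HOG problem with the same priors.

**Lemma 1.** *In problem (1),*

$$I(\Omega;Y)\ge\frac12\sum_{i\le m}\int_0^{\lambda_i}Q_t(f_i)\,dt.\tag{3}$$

*Moreover, if $s=\lambda_m>0$, then*

$$\frac{I(\Omega;Y)}{I(\Omega;X)}\ge\frac1{2\sigma(s)}\sum_{i\le m}\int_0^{s}Q_t(f_i)\,dt.\tag{4}$$

If $\lambda_m=0$, then $Y$ is equivalent to $X$. We omit this trivial case when comparing the two.

**Proposition 1.** *Under the HOG model with equal priors,*

$$I(\Omega;Y)\ge\frac m{K-1}\,I(\Omega;X).\tag{5}$$

*The constant is the best possible for every $K$ and $m$.*

**Proof.** By (2), the form $Q_t$ is invariant under permutations of the classes. Its matrix therefore has equal diagonal entries and equal off-diagonal entries. On $\mathcal F$, such a form is a multiple of the squared norm, so all the values $Q_t(f_i)$ coincide. By (F2), they sum to $2\sigma'(t)$. Thus

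$$Q_t(f_i)=\frac{2\sigma'(t)}{K-1},$$

and (4) gives (5). Example 1 shows sharpness. □

By (F3), the averaging argument behind Han's inequality [11] shows that *some* $m$ coordinates in (1) carry this share. Proposition 1 shows that the leading ones do. This is not because they are the most informative: in Example 2, a single discarded coordinate can carry far more information than all the retained ones together.

## 4. The share of LDA for arbitrary priors

A rare class can produce a large eigenvalue while carrying little entropy. To quantify this, put $T_k=p_k+\dots+p_K$ and

$$H_j=H(p_1,\dots,p_j,T_{j+1}),\qquad 0\le j\le K-1.$$

This is the entropy of the label obtained by keeping the $j$ rarest classes apart and merging the others. In particular, $H_0=0$ and $H_{K-1}=H(\Omega)$.

With $h$ the binary entropy function, define for $1\le k<K$

$$\eta_k=H_k-H_{k-1}=T_k\,h(p_k/T_k),\qquad \bar\eta_k=\max_{j\le k}\eta_j.$$

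The next lemma replaces the symmetry argument.

**Lemma 2.** *There are universal constants $c_d\ge1/13$, with $c_d\to1$ as $d\to\infty$, such that for all priors, all orthonormal $f_1,\dots,f_m\in\mathcal F$ and all $s_1\ge\dots\ge s_m\ge0$,*

$$\frac12\sum_{i\le m}\int_0^{s_i}Q_t(f_i)\,dt\ge c_{K-m}\sum_{i\le m}\min(s_i/2,\bar\eta_i).$$

### 4.1. The information guaranteed by the eigenvalues

**Proposition 2.** *Fix the priors and the eigenvalues, and let*

$$\Lambda=\min_{0\le j\le m}\Big[H_j+\frac12\sum_{j<i\le m}\lambda_i\Big].$$

*Every HOG problem with these data satisfies $I(\Omega;Y)\ge c_{K-m}\Lambda$, and some such problem satisfies $I(\Omega;Y)\le\Lambda$.*

**Proof.** The $\lambda_i$ are nonincreasing and the $\bar\eta_i$ are nondecreasing. Hence, for some $j$,

$$\sum_{i\le m}\min(\lambda_i/2,\bar\eta_i)=\sum_{i\le j}\bar\eta_i+\frac12\sum_{j<i\le m}\lambda_i\ge\Lambda.$$

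The lower bound follows from (3) and Lemma 2.

For the upper bound, apply Gram–Schmidt to the constant function followed by the indicators of classes $1,\dots,K-1$. This gives a basis $g_1,\dots,g_{K-1}$ of $\mathcal F$. The functions $g_1,\dots,g_j$ depend only on $\min(\Omega,j+1)$, whose entropy is $H_j$. With $f_i=g_i$, facts (F2) and (F3) give

$$I(\Omega;X_1,\dots,X_l)\le H_j+\frac12\sum_{j<i\le l}\lambda_i\qquad(0\le j\le l\le K-1).\tag{6}$$

Take $l=m$ and minimize over $j$. □

### 4.2. The worst-case ratio

Let $I^*$ be the information retained by an MMI optimal matrix with $m$ columns.

**Proposition 3.** *Fix the priors, and take infima over all HOG problems with these priors. Then*

$$\frac{c_{K-m}}{1+1/\log(K-m+1)}\cdot\frac{H_m}{H(\Omega)}\;\le\;\inf\frac{I(\Omega;Y)}{I(\Omega;X)}\;\le\;\inf\frac{I(\Omega;Y)}{I^*}\;\le\;\frac{H_m}{H(\Omega)}.$$

*The first factor is at least $1/26$. It does not depend on the priors, and tends to one as $K-m\to\infty$.*

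**Proof.** The middle inequality is data processing, and the last follows from Example 2.

For the first, let $s=\lambda_m>0$. Apply (6) with $l=K-1$, all strengths equal to $s$, and $j$ the number of indices with $\bar\eta_k\le s/2$. This gives

$$\sigma(s)\le\sum_{k<K}\min(s/2,\bar\eta_k).\tag{7}$$

By (4) and Lemma 2, the ratio $I(\Omega;Y)/I(\Omega;X)$ is at least $c_{K-m}R$, where

$$R=\frac1{\sigma(s)}\sum_{k\le m}\min(s/2,\bar\eta_k).$$

If $s/2\ge\bar\eta_m$, then $R\ge H_m/H(\Omega)$, because $\sigma(s)\le H(\Omega)$.

Otherwise, put $a_k=\min(\bar\eta_k,\bar\eta_m)$. Then $\min(s/2,\bar\eta_k)=a_kw_k$, where $w_k=\min(1,s/(2a_k))$ is nonincreasing. By (7),

$$R\ge\frac{\sum_{k\le m}a_kw_k}{\sum_{k<K}a_kw_k}\ge\frac{\sum_{k\le m}a_k}{\sum_{k<K}a_k}\ge\frac{H_m}{\sum_{k<K}a_k}.$$

We have $h(x)\le x\log(e/x)$, and the latter function increases on $(0,1]$. Thus $\bar\eta_k\le p_k\log(e/p_k)$. Write $\varphi(x)=x\log(1/x)$. Since $p_m\le1/(K-m+1)$,

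$$\sum_{k<K}a_k\le\Big(1+\frac1{\log(K-m+1)}\Big)\Big(\sum_{k<m}\varphi(p_k)+(K-m)\varphi(p_m)\Big).$$

On the set where $q_k\ge p_m$ for $k\ge m$ and $\sum_{k\ge m}q_k=T_m$, the concave function $\sum_{k\ge m}\varphi(q_k)$ is minimized at a vertex. There, at least $K-m$ coordinates equal $p_m$. Hence $(K-m)\varphi(p_m)\le\sum_{k\ge m}\varphi(p_k)$, and the last bracket is at most $H(\Omega)$. This proves the first inequality. The constant $1/26$ follows from $K-m+1\ge3$. □

## 5. Bayes suboptimality of LDA

In this section the priors are equal. Let $P_c(V)$ be one minus the Bayes error given $V$, and let $P^*$ be the largest value of $P_c(A^\top X)$ over matrices with $m$ columns. We write $\Phi$ for the standard normal distribution function, and repeatedly use

$$\Phi\big(-(z+o(1))\sqrt{2\log K}\big)=K^{-z_+^2+o(1)},\qquad z_+=\max(z,0).$$

The first lemma limits the loss when $\lambda_m$ is small. The second guarantees accuracy when it is large.

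**Lemma 3.** *Let $V=\nu_\Omega+Z$, where $\|\nu_k\|\le a$ for all $k$ and $Z$ is a standard gaussian vector independent of $(\Omega,W)$. Then*

$$P_c(W,V)\le\Phi\big(\Phi^{-1}(P_c(W))+a\big).$$

**Lemma 4.** *Let $K\to\infty$, $m/K\to\varepsilon\in(0,1)$ and $\sqrt{Ks/(2\log K)}\to b<\infty$. Let $U$ consist of the first $m$ coordinates of $S^s$, in any basis, and let $W$ be independent of $U$ given $\Omega$. Fix $\gamma>0$. Suppose that a list $\mathcal L(W)$ of at most $K^{\gamma^2}$ classes contains $\Omega$ with probability tending to one. Then*

$$P_c(U,W)\ge K^{-(\gamma-b\sqrt\varepsilon)_+^2-o(1)}.$$

**Proposition 4.** *Consider HOG problems with equal priors, where $K\to\infty$ and $m/K\to\varepsilon\in(0,1)$.*

1. *Both $\inf P_c(Y)/P^*$ and $\inf P_c(Y)/P_c(X)$ equal $K^{-1/(1+2\sqrt\varepsilon)+o(1)}$.*
2. *If $P_c(X)\to1$, then $P_c(Y)\ge K^{-(1-\sqrt\varepsilon)^2-o(1)}$. This exponent is attained by problems with $P_c(X)\to1$ and $P^*\ge\varepsilon-o(1)$.*

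**Proof.** Examples 3 and 4 attain the exponents. Since $P^*\le P_c(X)$, it remains to bound $P_c(Y)$ from below in terms of $P_c(X)$.

Put $\rho=\sqrt\varepsilon$ and take any sequence of problems. Passing to a subsequence, we may assume that

$$P_c(X)=K^{-x^2+o(1)},\qquad P_c(Y)=K^{-y^2+o(1)},\qquad\sqrt{\frac{K\lambda_m}{2\log K}}\to b,$$

where $0\le x\le y\le1$ and $b\in[0,\infty]$. There is nothing to prove if $y=0$, so let $y>0$.

For any $s\le\lambda_m$, the observation $Y$ dominates the first $m$ coordinates of $S^s$. Apply Lemma 4 with constant $W$, the list of all classes and $\gamma=1$. It shows that $b$ is finite and that

$$y\le1-\rho b.\tag{8}$$

*Part 1.* For every class $k$ we have $\sum_{i<K}f_i(k)^2=K-1$. The discarded part of each mean therefore has norm at most $\sqrt{K\lambda_m}$, and Lemma 3 gives $x\ge y-b$. Together with (8), this yields

$$0\le(1+\rho)y-\rho x\le1.$$

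Consequently,

$$(1+2\rho)(y^2-x^2)=\big((1+\rho)y-\rho x\big)^2-\big(\rho y-(1+\rho)x\big)^2\le1,$$

which is the required bound.

*Part 2.* If $b\ge1$, the claim follows from (8). Otherwise fix $\gamma\in(b,1)$, and put $s=\lambda_m$ and $a=\sqrt{Ks}$. Let $W$ have functions $f_1,\dots,f_m$, strengths $\lambda_i-s$ and fresh noise. By (F1), the pair $(W,S^s)$ dominates $X$, and $Y$ is equivalent to $(W,U)$, where $U$ is as in Lemma 4.

Let $\mathcal L(W)$ consist of the $\lfloor K^{\gamma^2}\rfloor$ most probable classes given $W$. In representation (2), the Bayes rule for $(W,S^s)$ maximizes $P(k\mid W)e^{a\tilde S_k}$. When $\Omega\notin\mathcal L(W)$, it can be correct only if

$$a+Z_\Omega\ge\max_{j\in\mathcal L(W)}Z_j.$$

After division by $\sqrt{2\log K}$, the two sides tend in probability to $b$ and $\gamma$. This event therefore has vanishing probability, and

$$P(\Omega\in\mathcal L(W))\ge P_c(X)-o(1)\to1.$$

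Lemma 4 gives $y\le\gamma-\rho b$. Letting $\gamma\downarrow b$, we obtain $y\le(1-\rho)b\le1-\rho$. □

## 6. Examples

All four examples have the form (1) with $\lambda_m>\lambda_{m+1}$, so none relies on an unfavorable tie.

**Example 1.** Take $\lambda_i=t$ for $i\le m$ and $\lambda_i=t(1-t)$ otherwise, and let $t\to0$. By (F2), $I(\Omega;Y)\sim mt/2$ and $I(\Omega;X)\sim(K-1)t/2$. Thus (5) is sharp.

**Example 2.** For any priors, take $f_i=g_i$ and $\lambda_i=t^2$ for $i\le m$, where $t>1$ and the $g_i$ are as in Proposition 2. Let $f_{m+1}\in\mathcal F$ have unit norm, vanish on classes $1,\dots,m$ and take distinct values on the others. It is orthogonal to $g_1,\dots,g_m$. Put $\lambda_{m+1}=t$, and let the remaining strengths vanish.

By (6), $I(\Omega;Y)\le H_m$. Now choose $w$ so that $\sum_{i\le m}w_ig_i$ takes $m+1$ distinct values and $w_{m+1}\ne0$. As $t\to\infty$, all distances between the class means of $w^\top X$ diverge. Hence $I^*\to H(\Omega)$, and one feature suffices to achieve this limit.

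The remaining examples have equal priors, $m/K\to\varepsilon$ and $\rho=\sqrt\varepsilon$. They use two observations.

First, for any set $D$ of at most $m+1$ classes and any decision rule based on $X$,

$$P^*\ge P(\text{the rule is correct and }\Omega\in D).\tag{9}$$

Indeed, the projection onto the span of the differences of their means is sufficient for distinguishing these classes.

Second, consider a block of $K'$ classes, indexed by $k=1,\dots,K'$. Its *Fourier functions* are

$$\sqrt{2K/K'}\cos(2\pi jk/K'),\quad\sqrt{2K/K'}\sin(2\pi jk/K'),\qquad j=1,2,\dots,$$

extended by zero outside the block. For $m'\le K'-2$, the first $m'$ of them are orthonormal in $\mathcal F$, and their squares sum to at most $(m'+1)K/K'$ at each class. Suppose that $K'\sim K$ and $m'\sim\varepsilon K$, and give these functions a common strength $s\sim2b^2(\log K)/K$, where $0<b\le1$. The resulting means have norm at most $(\rho b+o(1))\sqrt{2\log K}$. By Lemma 3 with constant $W$, these coordinates classify the block with accuracy at most

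$$K^{-(1-\rho b)^2+o(1)}.\tag{10}$$

**Example 3.** Define $s'$ by $\sqrt{Ks'}=\sqrt{2\log K}+(\log K)^{1/4}$. Give strength $(1+1/K)s'$ to the first $m$ Fourier functions on all $K$ classes. Complete the basis with functions of strength $s'$.

Then $X$ dominates $S^{s'}$. Choosing the largest coordinate in (2) shows that $P_c(X)\to1$, and (9) gives $P^*\ge\varepsilon-o(1)$. On the other hand, (10) with $b=1$ gives $P_c(Y)\le K^{-(1-\rho)^2+o(1)}$.

**Example 4.** Put

$$b=\frac1{1+2\rho},\qquad x=\rho b,\qquad y=x+b=1-\rho b.$$

Form $G=\lfloor K/(N\log K)\rfloor$ clusters of $N=\lceil K^{y^2}\rceil$ classes each. The other $K'\sim K$ classes form one block. With $s=2b^2(\log K)/K$, choose the basis and strengths as follows:

- $G$ functions that are constant on each cluster and on the block have a large strength $t>s$;
- the first $m-G$ Fourier functions of the block have strength $s$;
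- all remaining functions have strength $s'=(1-1/K)s$.

LDA selects the first two groups. The classes in a cluster then have identical distributions, so the clusters contribute at most $G/K\le K^{-y^2}$ to $P_c(Y)$. Within the block the first group is uninformative, and (10) applies. Thus $P_c(Y)\le K^{-y^2+o(1)}$.

By (F1), $X$ dominates the pair formed by $S^{s'}$ and the first $G$ coordinates at strength $t-s'$, with independent noise. For large $t$, the latter identify the true cluster with probability at least $1/2$. Within that cluster, choosing the largest coordinate of (2) succeeds with probability at least

$$\tfrac12\,\Phi\big(\sqrt{Ks'}-\sqrt{2\log N}\big)=K^{-x^2+o(1)}.$$

The clusters contain $GN\sim K/\log K$ classes, which is eventually fewer than $m$. By (9), $P^*\ge K^{-x^2+o(1)}$. Since $y^2-x^2=1/(1+2\rho)$, this attains the exponent in Proposition 4(1).

## 7. Discussion and prospects

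### 7.1. The negentropy term

With $J$ denoting negentropy, the decomposition in [1] reads

$$I(\Omega;Y)=\frac12\sum_{i\le m}\log(1+\lambda_i)-J(Y).$$

Proposition 2 identifies how much of the gaussian term the negentropy can cancel. At least $c_{K-m}\Lambda$ always remains, and in some problems at most $\Lambda$ remains.

For the simplex model with equal priors, every subspace is LDA optimal, and (5) becomes

$$\frac{J(A^\top S^t)}m\le\frac{J(S^t)}{K-1}.$$

In this model, that strengthens the monotonicity of negentropy in [1, Lemma 4] to an inequality per dimension. Related inequalities were proved by Zamir and Feder [12] for independent coordinates and by Hao and Jog [13] for sign-symmetric vectors. The symmetry step in Proposition 1 is in the same spirit. Lemma 1 is what carries it over to means with no symmetry.

### 7.2. Choosing the number of features

In Example 2, the retained eigenvalues account for almost all the between-class variance, and the means span only $m+1$ dimensions. Neither fact improves the guarantee beyond $H_m/H(\Omega)$.

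The number of classes does give a guarantee. For equal priors, $H_m\le(m/K)(1+\log K)$, so the worst ratio of LDA to MMI lies between $m/(K-1)$ and $(m/K)(1+1/\log K)$. With $1000$ classes and $100$ features, it lies between $10\%$ and $11.5\%$.

This guarantee does not transfer to accuracy. Discarding one percent of the $K-1$ LDA features loses at most one percent of the information. For large $K$, it can nevertheless leave the accuracy more than a factor $K^{1/3}$ below that of the best subspace of the same dimension. Both accuracies tend to zero in that extremal example. Example 3 shows that a polynomial gap persists even when the full problem is almost perfectly separable.

### 7.3. Prospects

The constants $1/13$ and $1/26$ have not been optimized. We have not determined the exact worst ratio of LDA to MMI for fixed $K$, or the accuracy exponents for unequal priors. As in [1], all statements concern population parameters, and the effect of estimating them remains to be studied.

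## Summary

Under the HOG model, a comparison with the simplex model controls the information retained by LDA. The sharp guarantee is $m/(K-1)$ for equal priors. For general priors it is $H_m/H(\Omega)$, up to a bounded factor that tends to one as $K-m$ grows. The same comparison gives sharp exponents for the loss of accuracy with equal priors.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

Let $Y^t$ have functions $f_1,\dots,f_m$ and strengths $\min(\lambda_i,t)$. By (F1), $S^t$ dominates $Y^t$. Hence (F2) gives, for all but finitely many $t$,

$$\frac d{dt}I(\Omega;Y^t)=\frac12\sum_{i\le m:\,\lambda_i>t}E\operatorname{Var}(f_i(\Omega)\mid Y^t)\ge\frac12\sum_{i\le m:\,\lambda_i>t}Q_t(f_i).$$

Integration proves (3).

Now let $s=\lambda_m$, and split $S^s=(U,V)$ after its $m$th coordinate. Let $W$ have functions $f_1,\dots,f_m$, strengths $\lambda_i-s$ and fresh noise. Then $Y$ is equivalent to $(U,W)$. Since $\lambda_i\le s$ for $i>m$, the triple $(U,V,W)$ dominates $X$. By (F3),

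$$I(\Omega;X)\le I(\Omega;Y)+I(\Omega;V\mid U,W)\le I(\Omega;Y)+I(\Omega;V\mid U).$$

Since $I(\Omega;Y)\ge I(\Omega;U)>0$, it follows that

$$\frac{I(\Omega;Y)}{I(\Omega;X)}\ge\frac{I(\Omega;U)}{I(\Omega;U)+I(\Omega;V\mid U)}=\frac{I(\Omega;U)}{\sigma(s)}.$$

Applying (3) to $U$ proves (4).

### A.2. Proof of Lemma 2

We first show that, for $1\le r\le l\le m$,

$$\sum_{i\le l}Q_t(f_i)\ge\kappa\,(l-r+1)\qquad\text{whenever }t\le2\theta\eta_r,\tag{A.1}$$

in each of two cases:

- (a) $\theta=1/2$ and $\kappa=1/(1+2e)$;
- (b) $\theta=\kappa=1-\delta$, where $\delta\in(0,1)$ and $K-m$ exceeds a threshold depending only on $\delta$.

*Reduction to pairs of classes.* Revealing whether $\Omega\ge r$ can only reduce the estimation error. Thus $Q_t(f)\ge T_rQ'(f)$, where $Q'$ is the corresponding error conditional on $\Omega\ge r$.

In representation (2), this conditional problem has priors $q_k=p_k/T_r$ for $k\ge r$. Its likelihood ratios with respect to pure noise are

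$$\ell_k=\exp(\sqrt{\tau_k}\,z_k-\tau_k/2),\qquad\tau_k=t/p_k.$$

Let $\pi_k=q_k\ell_k/\sum_uq_u\ell_u$ be the posterior probabilities, and let $E_0$ denote expectation under pure noise. Then

$$Q'(f)=\sum_{r\le j<k}E[\pi_j\pi_k]\,(f(j)-f(k))^2,\qquad E[\pi_j\pi_k]=q_jq_k\,E_0\frac{\ell_j\ell_k}{\sum_uq_u\ell_u}.$$

Change measure by the density $\ell_j\ell_k$. The ratios remain independent. For $u\in\{j,k\}$, the ratio $\ell_u$ now has the law of

$$M_u=\exp(\sqrt{\tau_u}Z_u+\tau_u/2),$$

while all other ratios still have mean one. Jensen's inequality in those other ratios gives

$$E[\pi_j\pi_k]\ge q_jq_k\,\kappa_{jk},\qquad\kappa_{jk}=E\frac1{1+q_j(M_j-1)+q_k(M_k-1)}.$$

Suppose that all $\kappa_{jk}\ge\kappa$. Then

$$Q_t(f)\ge\kappa T_r\operatorname{Var}_q(f)=\kappa\|\Pi f\|^2,$$

where $\Pi$ is the orthogonal projection onto the functions in $\mathcal F$ that vanish on classes $1,\dots,r-1$. This subspace has codimension $r-1$ in $\mathcal F$. Hence $\sum_{i\le l}\|\Pi f_i\|^2\ge l-r+1$, and (A.1) follows.

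*The bound on $\kappa_{jk}$.* Put $x=q_r$, so that $x\le1/(K-m+1)$. If $t\le2\theta\eta_r$, then for every $k\ge r$,

$$\tau_k\le2\theta\,h(x)/q_k\le2\theta\log(e/q_k).\tag{A.2}$$

The second step uses $h(x)\le x\log(e/x)\le q_k\log(e/q_k)$.

In case (a), $E[q_kM_k]=q_ke^{\tau_k}\le e$. Jensen's inequality gives $\kappa_{jk}\ge1/(1+2e)$.

In case (b), we use

$$\kappa_{jk}\ge1-\beta_j-\beta_k,\qquad\beta_k=E\min\big(1,q_k(M_k-1)_+\big).$$

If $q_k\le\sqrt x$, then (A.2) gives

$$\beta_k\le E(q_kM_k)^\delta=q_k^\delta e^{\delta(1+\delta)\tau_k/2}\le e\,q_k^{\delta^3}\le e\,x^{\delta^3/2}.$$

If $q_k>\sqrt x$, then $\tau_k\le2h(x)/\sqrt x$, and

$$\beta_k\le\big(E(M_k-1)^2\big)^{1/2}=(e^{3\tau_k}-2e^{\tau_k}+1)^{1/2}.$$

Both bounds tend to zero with $x$, uniformly in $k$ and the priors. Thus $\kappa_{jk}\ge1-\delta$ once $K-m$ is large enough.

*Integration.* Fix $t>0$. The indices $i\le m$ with $t\le\min(s_i,2\theta\bar\eta_i)$ form an interval. Suppose that it is nonempty, and write it as $[r,l]$. Then $r$ is the first index with $t\le2\theta\bar\eta_r$, so $\bar\eta_r=\eta_r$. Also, $l$ is the last index with $t\le s_l$. By (A.1),

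$$\sum_{i\le m:\,t\le s_i}Q_t(f_i)\ge\kappa\cdot\#\{i\le m:\ t\le\min(s_i,2\theta\bar\eta_i)\}.$$

This also holds when the interval is empty. Integrating over $t$ gives

$$\frac12\sum_{i\le m}\int_0^{s_i}Q_t(f_i)\,dt\ge\kappa\theta\sum_{i\le m}\min(s_i/2,\bar\eta_i).$$

In case (a), $\kappa\theta=1/(2+4e)>1/13$. Case (b) allows us to choose $c_d\to1$.

### A.3. Proof of Lemma 3

This is the usual hypothesis testing argument for coding converses; see, for example, [14].

Take the Bayes rule for $(W,V)$ and apply it to $(W,Z)$ instead. Let $\alpha_k$ be its resulting success probability in class $k$. The average of the $\alpha_k$ is at most $P_c(W)$.

Given class $k$, the likelihood ratio between the two inputs is that of a gaussian shift of length $\|\nu_k\|$. By the Neyman–Pearson lemma, the original success probability in this class is at most $\Phi(\Phi^{-1}(\alpha_k)+a)$. This is an increasing concave function of $\alpha_k$, so averaging proves the lemma.

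### A.4. Proof of Lemma 4

Write $U=av_\Omega+Z$, where $a=\sqrt{Ks}$ and $v_k=K^{-1/2}(f_1(k),\dots,f_m(k))$. The Gram matrix $B$ of the $v_k$ is an orthogonal projection of rank $m$.

Fix $\delta\in(0,\varepsilon/2)$. Since $B_{kk}\le1$ and $\operatorname{tr}B=m$, for large $K$ at least $\delta K$ classes satisfy $B_{kk}\ge\varepsilon-2\delta$. Join two of these classes by an edge if the cosine

$$r_{jk}=\frac{B_{jk}}{\sqrt{B_{jj}B_{kk}}}$$

exceeds $\delta$ in absolute value. Because $\sum_jB_{jk}^2=B_{kk}$, every degree is at most $1/(\delta^2(\varepsilon-2\delta))$. The graph therefore has an independent set $D$ of at least $\alpha K$ classes, where $\alpha>0$ depends only on $\varepsilon$ and $\delta$.

Decide for the class in $D\cap\mathcal L(W)$ that maximizes $\xi_j=\langle v_j,U\rangle/\|v_j\|$, and decide arbitrarily if this set is empty. The true class belongs to the set with probability at least $\alpha-o(1)$.

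Condition on $W$ and on $\Omega=k\in D\cap\mathcal L(W)$. Then

$$\xi_k\sim\mathcal N(a\|v_k\|,1),\qquad\xi_j=r_{jk}\xi_k+\zeta_j\quad(j\ne k).$$

The $\zeta_j$ are centered gaussian variables of variance at most one, and together they are independent of $\xi_k$.

Put $z=\gamma\sqrt{2\log K}$. Since $\Phi(-z)\le\frac12e^{-z^2/2}$, a union bound shows that all competing $\zeta_j$ are at most $z$ with probability at least $1/2$. If also $\xi_k>z/(1-\delta)$, then every competitor satisfies $\xi_j\le\delta\xi_k+z<\xi_k$. Hence

$$P_c(U,W)\ge\big(\alpha/2-o(1)\big)\,\Phi\Big(a\sqrt{\varepsilon-2\delta}-\frac z{1-\delta}\Big).$$

Take logarithms, divide by $\log K$, and let first $K\to\infty$ and then $\delta\to0$.

## References

[1] S. Petridis, S.J. Perantonis, On the relation between discriminant analysis and mutual information for supervised linear feature extraction, Pattern Recognition 37 (2004) 857–874.

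[2] M. Loog, R.P.W. Duin, R. Haeb-Umbach, Multiclass linear dimension reduction by weighted pairwise Fisher criteria, IEEE Trans. Pattern Anal. Mach. Intell. 23 (2001) 762–766.

[3] D. Tao, X. Li, X. Wu, S.J. Maybank, Geometric mean for subspace selection, IEEE Trans. Pattern Anal. Mach. Intell. 31 (2009) 260–274.

[4] O.C. Hamsici, A.M. Martinez, Bayes optimality in linear discriminant analysis, IEEE Trans. Pattern Anal. Mach. Intell. 30 (2008) 647–657.

[5] M. Chen, W. Carson, M. Rodrigues, R. Calderbank, L. Carin, Communications inspired linear discriminant analysis, in: Proceedings of ICML, 2012, arXiv:1206.6397.

[6] B.C. Geiger, G. Kubin, Signal enhancement as minimization of relevant information loss, arXiv:1205.6935, 2012.

[7] A. Kolchinsky, B.D. Tracey, Estimating mixture entropy with pairwise distances, Entropy 19 (2017) 361.

[8] D. Guo, S. Shamai, S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, IEEE Trans. Inform. Theory 51 (2005) 1261–1282.

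[9] D.P. Palomar, S. Verdú, Gradient of mutual information in linear vector Gaussian channels, IEEE Trans. Inform. Theory 52 (2006) 141–154.

[10] G. Reeves, V. Mayya, A. Volfovsky, The geometry of community detection via the MMSE matrix, arXiv:1907.02496, 2019.

[11] T.S. Han, Nonnegative entropy measures of multivariate symmetric correlations, Inform. Control 36 (1978) 133–156.

[12] R. Zamir, M. Feder, A generalization of the entropy power inequality with applications, IEEE Trans. Inform. Theory 39 (1993) 1723–1728.

[13] J. Hao, V. Jog, An entropy inequality for symmetric random variables, in: Proceedings of ISIT, 2018.

[14] Y. Polyanskiy, H.V. Poor, S. Verdú, Channel coding rate in the finite blocklength regime, IEEE Trans. Inform. Theory 56 (2010) 2307–2359.
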